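# Two-sample hypothesis testing for random graphs with more blocks than vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe two independent networks on $m\le n$ vertices, with no vertex correspondence. Each comes from a stochastic blockmodel whose blocks have probability at least $1/K$, and the connectivity matrices are arbitrary. We determine, up to a factor $K^{o(1)}$, the sizes needed to test equality of the two models against a fixed $L^2$ separation. Consistent testing is possible if $m^2\min(n,K)\ge K^{2+\gamma}$ for some fixed $\gamma>0$. It is impossible, at separation $1/9$, if $m^2\min(n,K)=o(K^2)$. In particular, two networks on $n$ vertices can be compared with up to $n^{3/2-o(1)}$ blocks, although almost none of the blocks then appear in the data. The results concern dense graphs, and the test uses exhaustive search.

## 1 Introduction

A basic question about two networks is whether the same mechanism produced them. When their vertex sets are unrelated, the usual approach is to estimate a latent representation of each network, align the estimates, and compare them. Tang et al. (2017) and Agterberg, Tang and Priebe (2020) carry this out for random graphs of fixed rank. The latter paper allows negative and repeated eigenvalues, and asks whether such tests extend beyond low-rank models.

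This raises a more basic question: how complex can two networks of given sizes be before no test can compare them? A $K$-block model can be estimated only when $K$ is much smaller than the number of vertices (Klopp, Tsybakov and Verzelen, 2017). We show that the limit for testing is polynomially larger. For blockmodels with block probabilities at least $1/K$ and a fixed $L^2$ separation, our contributions are as follows.

- We construct a test that is uniformly consistent when $m^2\min(n,K)\ge K^{2+\gamma}$ (Theorem 3.1). It needs no condition on the rank, the eigenvalues, or the distances between blocks. It is not computationally efficient.
- We prove that every test fails when $m^2\min(n,K)=o(K^2)$ and the separation is at most $1/9$ (Theorem 3.2). This identifies the tradeoff between the two sizes.
- We show that one network on $K^{1/2+\gamma}$ vertices suffices to test fit to a given blockmodel, and to estimate the $L^2$ norm of an unknown one (Corollary 3.3).

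The closest results concern noiseless graph isomorphism testing (Fischer and Matsliah, 2008; Onak and Sun, 2018) and samples with observed labels (Bhattacharya and Valiant, 2015). Here the labels are hidden, and each edge probability is seen through one coin toss.

Section 2 describes the setting. Section 3 gives the results, the test and the related work. Section 4 discusses limitations, and Appendix A contains the proofs.

**Notation.** Primes mark objects of the second graph, and $\operatorname{avg}$ denotes an arithmetic mean. Limits are taken as $K\to\infty$. "With high probability" means with probability $1-o(1)$, uniformly over the models. Constants $c,C$ may depend on the fixed parameters $\varepsilon$ and $\gamma$.

## 2 Preliminaries

**Definition 2.1.** Let $\mathcal B_K$ be the set of pairs $F=(\pi,\mathbf B)$, where $\pi$ is a probability vector with all entries at least $1/K$, and $\mathbf B$ is a symmetric matrix of matching size with entries in $[0,1]$. In a graph drawn from $F$, the vertices receive independent hidden *types* with law $\pi$. Vertices of types $x$ and $y$ are then joined independently with probability $\mathbf B_{xy}$.

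These are generalized random dot product graphs with discrete latent distributions. Their dimension may be as large as $K$, and their signature is arbitrary.

**Definition 2.2.** The $L^2$ distance between two models is given by
$$
\delta_2(F,F')^2=\min_{\varpi}\sum_{x,x',y,y'}\varpi(x,x')\,\varpi(y,y')\,(\mathbf B_{xy}-\mathbf B'_{x'y'})^2,
$$
where $\varpi$ ranges over the couplings of $\pi$ and $\pi'$.

This is the usual graphon distance. It vanishes exactly when the models give the same graph distribution at every size.

We observe independent adjacency matrices $\mathbf A$, from $F$ on $n$ vertices, and $\mathbf A'$, from $F'$ on $m\le n$ vertices. We test
$$
H_0:\delta_2(F,F')=0\qquad\text{against}\qquad H_A:\delta_2(F,F')\ge\varepsilon .
$$
The *risk* of a test is the sum of its two worst-case error probabilities over $F,F'\in\mathcal B_K$.

### 2.1 Codegrees and Twins

Define
$$
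\Gamma(x,y)=\sum_w\pi_w\mathbf B_{xw}\mathbf B_{yw},\qquad \|\mathbf B\|^2=\sum_x\pi_x\Gamma(x,x).
$$
The codegree of two distinct vertices estimates $\Gamma$ at their types. Distances between rows of $\mathbf B$ also involve $\Gamma(x,x)$. This cannot be estimated in the same way, because $\mathbf A_{uv}^2=\mathbf A_{uv}$.

Call two vertices *twins* if they have the same type. If $a,b$ are twins of type $w$ and $v$ has type $x$, then $\mathbf A_{va}\mathbf A_{vb}$ is unbiased for $\mathbf B_{xw}^2$. Twins are plentiful once a graph has many more than $\sqrt K$ vertices. Our test uses them without identifying them.

## 3 Consistent Hypothesis Testing

**Theorem 3.1.** *Fix $\varepsilon,\gamma\in(0,1)$. Suppose that $m\le n$ and*
$$
m^2\min(n,K)\ge K^{2+\gamma}.
$$
*Then the risk of Algorithm 1 tends to zero.*

The exponent cannot be lowered.

**Theorem 3.2.** *Suppose that $0<\varepsilon\le1/9$, $m\le n$ and $m^2\min(n,K)=o(K^2)$. Then every test has risk at least $1-o(1)$.*

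There are also two consequences for a single network.

**Corollary 3.3.** *Fix $\varepsilon,\gamma\in(0,1)$, and observe one graph from $F'\in\mathcal B_K$ on $m\ge K^{(1+\gamma)/2}$ vertices.*

1. *For any given $F\in\mathcal B_K$, one can test $H_0$ against $H_A$ with risk tending to zero.*
2. *One can estimate $\|\mathbf B'\|^2$ with error $O(K^{-\gamma/100})$, with high probability.*

### 3.1 Interpretation

Up to subpolynomial factors, the largest testable value of $K$ is
$$
\min\{m\sqrt n,\ m^2\}.
$$
For equal sizes this is $n^{3/2}$. Enlarging only one network raises the limit until $n$ reaches $m^2$.

The same boundary governs the comparison of two distributions on $K$ *observed* labels (Bhattacharya and Valiant, 2015). By contrast, comparing two distributions up to relabelling needs $K^{1-o(1)}$ observations (Valiant and Valiant, 2011). Thus the edges make up for the missing labels, even though the edges are noisy and different blocks may be arbitrarily similar.

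Since $\delta_2$ dominates the $L^1$ and cut distances, Theorem 3.1 also covers fixed separations in those metrics.

### 3.2 Constructing the Test

The test searches for an alignment of the two graphs that passes four checks. Under $H_0$, twins supply such an alignment. Under $H_A$, we must rule out every alignment, including those fitted to the noise.

Discard vertices so that neither graph has more than $K$. Split the first graph into seven equal parts $S,V,R,U_1,U_2,I,J$, and split the second likewise. In the construction and its analysis, $n$ and $m$ denote the sizes of these parts. Hence
$$
m\le n\le K,\qquad m^2n\ge cK^{2+\gamma}.
$$
Keep only $m$ vertices in each of $U_1$ and $U_2$. Ignoring rounding, set
$$
\eta=K^{-\gamma/100},\quad M=\eta^{-3},\quad s=\frac{m^2}{MK},\quad t=\frac{nm}{MK},\quad \theta=\frac{m^2}{K^{1+\gamma/4}},
$$
$$
\varepsilon_1=\frac{\varepsilon^4}{100},\qquad q=\Big\lceil\frac{1000}{\gamma\varepsilon_1}\Big\rceil,\qquad \beta_j=\eta^{-3^{\,j-q-3}}\quad(0\le j\le q+2).
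$$
Each $\beta_j$ is a fixed positive power of $K$, with $\beta_{j+1}=\beta_j^3$ and $\beta_{q+1}=\eta^{-1/9}$.

**Alignments and marks.** An *alignment* consists of three lists, each of at least $s$ disjoint pairs of distinct vertices:

- *landmarks* $(a_i,a_i')\in S\times S'$;
- a list $\tau$ of pairs within $S$;
- a list $\tau'$ of pairs within $S'$.

It gives each vertex $v\notin S$ of the first graph a *mark* $\ell_v=(z_v,\nu_v)$, where
$$
z_v=(\mathbf A_{va_i})_i,\qquad \nu_v=\operatorname{avg}_{(a,b)\in\tau}\mathbf A_{va}\mathbf A_{vb}.
$$
The second graph uses $(a_i')$ and $\tau'$. For any marks $\ell=(z,\nu)$ and $\tilde\ell=(\tilde z,\tilde\nu)$ with coordinates in $[0,1]$, put
$$
\langle z,\tilde z\rangle=\operatorname{avg}_i z_i\tilde z_i,\qquad \|z\|^2=\langle z,z\rangle,\qquad D(\ell,\tilde\ell)=\nu+\tilde\nu-2\langle z,\tilde z\rangle+22\eta .
$$

**Checking the lists.** For distinct $u,v\in V$, let $\hat\Gamma_{uv}=\operatorname{avg}_{a\in S}\mathbf A_{ua}\mathbf A_{va}$.

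- A list $Y$ of distinct vertices outside $V$ is *faithful* if $|\operatorname{avg}_{a\in Y}\mathbf A_{ua}\mathbf A_{va}-\hat\Gamma_{uv}|\le\eta$ for all such $u,v$.
- A list $\tau$ is *dominating* if $\nu_u+\nu_v\ge2\hat\Gamma_{uv}-2\eta$ for all such $u,v$.
- Let $\hat E$ be the least value of $\operatorname{avg}_{v\in V}\nu_v$ over dominating lists. A dominating list is *minimal* if its value is at most $\hat E+12\eta$.

The same definitions apply to the second graph.

**The kernel statistic.** For $0\le j\le q$, define
$$
g_j(\ell,\tilde\ell)=\frac1{1+e^{\beta_jD(\ell,\tilde\ell)}},\qquad b_j(\ell)=M+\sum_{r\in R\cup R'}g_j(\ell,\ell_r),
$$
$$
k_j(\ell,\tilde\ell)=\frac{\exp\big(-\beta_{j+1}\sqrt{\max\{D(\ell,\tilde\ell),\eta\}}\big)}{b_j(\ell)+b_j(\tilde\ell)} .
$$
We call the vertices of $R\cup R'$ *references*. They serve to downweight crowded regions. With $\Sigma_j(P,Q)=\sum_{u\in P,v\in Q}k_j(\ell_u,\ell_v)$, let
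$$
T_j=\Sigma_j(U_1,U_2)+\Sigma_j(U_1',U_2')-\Sigma_j(U_1,U_2')-\Sigma_j(U_1',U_2).
$$

**Checking the edges.** An *objection* to an alignment consists of two lists, $(u_k,u_k')\in I\times I'$ and $(v_l,v_l')\in J\times J'$, each of at least $t$ disjoint pairs. The lists $(v_l)$ and $(u_k')$ must be faithful, and
$$
\operatorname{avg}_kD(\ell_{u_k},\ell_{u_k'})\le\varepsilon_1,\qquad
\operatorname{avg}_{k,l}\mathbf A_{u_kv_l}\mathbf A'_{u_k'v_l'}\le\operatorname{avg}_l\langle z_{v_l},z_{v_l'}\rangle-\frac{\varepsilon^2}4. \tag{3.1}
$$
So an objection exhibits vertices whose marks agree but whose edges do not.

> **Algorithm 1.** Accept $H_0$ if and only if some alignment passes all of the following.
>
> 1. Both landmark lists are faithful, and $\tau,\tau'$ are minimal.
> 2. For every reference $r$ and $1\le j\le q$, $\ \sum_{v\in V\cup V'}g_j(\ell_v,\ell_r)/b_{j-1}(\ell_v)\le\log K$.
> 3. For $1\le j\le q$, $\ T_j\le\theta$.
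> 4. The alignment has no objection.

### 3.3 Relation to Previous Results

Tang et al. (2017) and Agterberg, Tang and Priebe (2020) apply the maximum mean discrepancy of Gretton et al. (2012) to spectral embeddings of fixed dimension. Alyakin et al. (2020) correct this approach for unequal sizes. These works allow continuous latent distributions, and Agterberg, Tang and Priebe allow sparse graphs, so our results do not contain theirs. Nguen, Madrid Padilla and Amini (2024) estimate and match blockmodels. Ghoshdastidar et al. (2017) and Dan (2026) test without vertex correspondence through network statistics. To our knowledge, no earlier test is uniformly consistent over $\mathcal B_K$ when $K$ exceeds the number of vertices.

Fischer and Matsliah (2008) test whether two $K$-vertex graphs are isomorphic by querying chosen entries of their adjacency matrices without noise. We borrow their plan: enumerate matched landmarks, compare the induced distributions, and then check edges. Onak and Sun (2018) obtain near-optimal query complexity, using the earth mover's distance between such distributions. In both papers, distances between rows can be read from the queries. Here they cannot. This forces the lists $\tau,\tau'$, and it forces alignments too long for a direct union bound.

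For observed labels, the exponent $2/3$ is due to Batu et al. (2013), Valiant (2011) and Chan et al. (2014). Our lower bound adapts the heavy and light elements of that literature. Downweighting by a reference sample adapts the flattening of Diakonikolas and Kane (2016). We also use Maurey's sampling argument (Pisier, 1981) and the representation of a kernel by random partitions (compare Rahimi and Recht, 2007).

## 4 Discussion

Two networks can be compared well after estimation of either has become impossible, and the limit depends on the two sizes through $m^2\min(n,K)$.

Several questions remain. We leave a factor $K^{o(1)}$ at the boundary, and we do not treat vanishing $\varepsilon$ or vanishing edge density. The lower bound on block probabilities is used in Lemma A.4, and we do not know whether the boundary changes if only the number of blocks is bounded. Finally, Algorithm 1 is an exhaustive search, so we report no simulations. Whether an efficient test attains the boundary is open.

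## Appendix A: Proofs of Main Results

Subdivide the blocks so that every type has probability in $[1/K,2/K]$. This changes neither the data nor $\delta_2$. Under $H_0$ we may take $F=F'$. In an argument of $\mathbf B$ or $\Gamma$, a vertex stands for its type. For a list $Y$, let $\Gamma_Y(x,y)=\operatorname{avg}_{a\in Y}\mathbf B_{xa}\mathbf B_{ya}$.

Put $L=C\eta^{-2}\log^2K$ and $\xi=\eta^{-2}\log K/s$. The size condition gives $m^2/K\ge cK^\gamma$, and therefore
$$
L\log^2K=o(M),\qquad L=o(s\eta^2),\qquad \frac{MK}n+\frac{Mn}m=o(t),\qquad
\frac{\xi m^2+MK}{n}+\frac{m\sqrt M}{\sqrt n}+M=o(\theta). \tag{A.1}
$$

Given the types in $S\cup S'$, the other vertices of each graph, with their edges to $S$ or $S'$, are i.i.d. A *fresh* vertex is a further independent copy. The symbol $\mathbb E_*$ averages over fresh vertices, holding the alignment and the references fixed. The *ideal mark* $\ell_x=(z_x,\nu_x)$ is the mean mark of a fresh vertex of type $x$. With $e_x=\nu_x-\|z_x\|^2+11\eta$, we have
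$$
D(\ell_x,\ell_y)=\|z_x-z_y\|^2+e_x+e_y. \tag{A.2}
$$

We use Maurey's argument in the following form. Consider an average of $[0,1]$-valued arrays with $K^{O(1)}$ entries. By Hoeffding's inequality, it is entrywise within $\zeta$ of an average of $C\zeta^{-2}\log K$ of them. Call a nonrandom family *small* if it has at most $e^L$ members. Then each of the arrays $\Gamma_Y$, $(\nu_x)$ and $(\langle z_x,z_y\rangle)$ is within $\eta$ of a member of a small family, whatever lists are used.

We first state the lemmas needed for Theorem 3.1. They are proved in Sections A.3 and A.4.

**Lemma A.1 (edge noise).** *With high probability, the following holds for every list of at least $M$ disjoint pairs $(a_i,b_i)$ and every family of disjoint pairs $(u_k,v_k)$ on other vertices. Fewer than $M$ indices $k$ satisfy*
$$
\big|\operatorname{avg}_i(\mathbf A_{u_ka_i}\mathbf A_{v_kb_i}-\mathbf B_{u_ka_i}\mathbf B_{v_kb_i})\big|>\eta .
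$$
*Each factor may refer to either graph. We allow $a_i=b_i$ throughout, or $u_k=v_k$ throughout, but not both.*

**Lemma A.2 (collisions).** *Take independent samples of types, of sizes $N,N'\in[m/3,K]$. Let $w$ be a measure on pairs of types, of mass at least $1-2\eta^2$, whose marginals are at most the two sampling laws. Suppose its atoms have mass at least $\eta^2/K$, and let $s\le r\le9NN'/(MK)$.*

*Using only the types and extra randomness, one can select a list of disjoint pairs across the samples with the following property. For each fixed $[0,1]$-valued $f$ and $\zeta\in(0,1]$, except with probability $Ce^{-cr\zeta^2}$, the list has length at least $r$ and its average of $f$ is within $\zeta$ of the mean under normalized $w$.*

Call a class of functions into $[0,C]$ *simple* if, on any $2K$ points and for each $\zeta\in(0,1]$, there are at most $e^{L/\zeta^2}$ vectors such that every function is coordinatewise within a factor $e^\zeta$ of one of them.

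**Lemma A.3 (uniform sums).** *Let $Z_f$ and $\tilde Z_f$ be the sums of $f$ over two independent i.i.d. samples of size $N\le K$ from one law. With high probability, for all $f$ in a given simple class,*
$$
\big|Z_f^{1/2}-\tilde Z_f^{1/2}\big|\le\sqrt M/4,\qquad \big|Z_f^{1/2}-(\mathbb EZ_f)^{1/2}\big|\le\sqrt M .
$$

For either graph, with $N$ the size of its part $V$, an *exceptional set* is a set of types that belongs to a fixed small family and has probability at most $CMK/N^2$.

**Lemma A.4 (consequences of step 1).** *With high probability, the following hold in both graphs.*

*(a) For every faithful $Y$ of length at least $s$, we have $|\Gamma_Y(x,x)-\Gamma(x,x)|\le5\eta$ outside an exceptional set. Under $H_0$, moreover, any family of disjoint pairs in $I\times I'$ or $J\times J'$ has at most $CMn/m$ pairs at which $|\Gamma_Y-\Gamma|>5\eta$.*

*(b) For every dominating $\tau$, we have $\nu_x\ge\Gamma(x,x)-5\eta$ outside an exceptional set.*

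*(c) We have $|\hat E-\|\mathbf B\|^2|\le11\eta$, and every minimal $\tau$ satisfies $\sum_x\pi_x\nu_x\le\|\mathbf B\|^2+18\eta$. The twin list selected by Lemma A.2 from two halves of $S$, with $w(x,x)=\pi_x$ and $r=s$, is minimal.*

**Lemma A.5 (the statistic).** *With high probability, the following hold for all alignments, marks $\ell$ and indices $j$.*

*(a) For each part $P$ other than $S,S'$, and each set $\mathcal X$ of types from a given small family,*
$$
M+\sum_{v\in P}f(v)\asymp M+|P|\,\mathbb E_*f(v)
$$
*when $f(v)=1\{v\in\mathcal X\}$ or $f(v)=1\{v\in\mathcal X\}g_j(\ell,\ell_v)$. For $P=V,V'$, this also holds when $f(v)=g_j(\ell,\ell_v)/b_{j-1}(\ell_v)$.*

*(b) $\mathbb E_*k_j(\ell,\ell_v)$ is at most $C/n$ for $v$ from the first graph, and at most $C/m$ for $v$ from the second.*

*(c) Each sum $\Sigma$ in $T_j$ satisfies $|\Sigma^{1/2}-\bar\Sigma^{1/2}|\le\sqrt M$, where $\bar\Sigma$ is its mean over fresh vertices.*

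*(d) For fresh $u,v$ of types $x,y$ with $D(\ell_x,\ell_y)\ge2\eta$,*
$$
\mathbb E_*k_j(\ell_u,\ell_v)=(1+O(\xi))\,k_j(\ell_x,\ell_y)+O(K^{-5}).
$$

The last lemma turns a small kernel statistic into a coupling.

**Lemma A.6 (coupling).** *On the events of Lemmas A.4 and A.5, every alignment passing steps 1–3 admits a coupling $\varpi$ of $\pi,\pi'$ with*
$$
\sum_{x,x'}\varpi(x,x')\|z_x-z_{x'}\|^2\le\varepsilon_1/3 .
$$

We will also use the following smoothness property. View $k_j(\ell,\tilde\ell)$ as a function of the array consisting of $D(\ell,\tilde\ell)$ and all $D(\ell,\ell_r)$ and $D(\tilde\ell,\ell_r)$. Direct differentiation gives, along directions of supremum norm one,
$$
|\partial k_j|\le C\eta^{-1}k_j,\qquad |\partial^2k_j|\le C\eta^{-2}k_j. \tag{A.3}
$$
The first bound holds globally, as a Lipschitz bound on $\log k_j$. The second holds where $D(\ell,\tilde\ell)>\eta$. Similarly, $\log g_j$ and $\log b_j$ are $\beta_j$-Lipschitz.

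### A.1 Proofs of Theorem 3.1 and Corollary 3.3

**The null hypothesis.** Select all three lists of an alignment by Lemma A.2, with $w(x,x)=\pi_x$ and $r=s$. Matched landmarks are then twins, so $z_x$ is the same in both graphs. With high probability, for all types,
$$
\langle z_x,z_y\rangle=\Gamma(x,y)+O\big(\sqrt{\log K/s}\big),\qquad
\nu_x,\ \nu_x'=\Gamma(x,x)+O\big(\sqrt{\log K/s}\big). \tag{A.4}
$$
The selection does not use the edges. By Hoeffding's inequality, the same estimates hold for the observed marks of all distinct vertices. The errors are $o(\eta)$. We now check the four steps.

*Step 1* follows from these estimates, from $\hat\Gamma=\Gamma+o(\eta)$, and from Lemma A.4(c).

*Step 2.* On distinct vertices, $D$ equals a squared Euclidean distance plus $22\eta+o(\eta)$. Hence
$$
D(\ell_v,\ell_{\tilde r})\le2D(\ell_v,\ell_r)+2D(\ell_r,\ell_{\tilde r}).
$$
If $g_j(\ell_v,\ell_r)$ and $g_j(\ell_r,\ell_{\tilde r})$ both exceed $K^{-5}$, the right side is at most $20\log K/\beta_j\le1/\beta_{j-1}$. Thus $g_j(\ell_v,\ell_r)>K^{-5}$ implies $b_{j-1}(\ell_v)\ge c\,b_j(\ell_r)$. Lemma A.5(a) gives $\sum_{v\in V\cup V'}g_j(\ell_v,\ell_r)\le Cb_j(\ell_r)$. So the sum in step 2 is $O(1)$.

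*Step 3.* Write $\ell_x'=(z_x,\nu_x')$. By (A.3) and (A.4), the mixed second difference
$$
k_j(\ell_x,\ell_y)+k_j(\ell_x',\ell_y')-k_j(\ell_x,\ell_y')-k_j(\ell_x',\ell_y)
$$
is $O(\xi)\,k_j(\ell_x,\ell_y)$, and its four terms are comparable. By Lemma A.5(b) and (d), each $\bar\Sigma$ is $O(m^2/n)$, and their signed sum is $O(\xi m^2/n)$. Lemma A.5(c) and (A.1) give $T_j=o(\theta)$.

*Step 4.* Suppose there is an objection, and put $Y=(v_l)$ and $X'=(u_k')$. By Lemma A.5(a), at most $CMK/n$ vertices of $I\cup I'$ have types in the exceptional set of $Y$. So by Lemma A.4(a) and (A.1), for all but an $o(1)$ fraction of $k$, the arrays $\Gamma_Y$ and $\Gamma$ agree to $5\eta$ at $(u_k,u_k)$, $(u_k',u_k')$ and $(u_k,u_k')$. The first inequality in (3.1) now gives
$$
\operatorname{avg}_{k,l}(\mathbf B_{u_kv_l}-\mathbf B_{u_k'v_l})^2\le\varepsilon_1+o(1).
$$
Lemma A.1 and the Cauchy–Schwarz inequality imply
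$$
\operatorname{avg}_{k,l}\mathbf A_{u_kv_l}\mathbf A'_{u_k'v_l'}
\ge\operatorname{avg}_{k,l}\mathbf B_{u_k'v_l}\mathbf B_{u_k'v_l'}-\frac{\varepsilon^2}{10}-o(1).
$$
The average on the right is $\operatorname{avg}_l\Gamma_{X'}(v_l,v_l')$. By Lemma A.4(a) for $X'$, it equals $\operatorname{avg}_l\Gamma(v_l,v_l')+o(1)$, which is $\operatorname{avg}_l\langle z_{v_l},z_{v_l'}\rangle+o(1)$. This contradicts (3.1).

**The alternative hypothesis.** We construct a small collection of candidate objections, one of which defeats any alignment passing steps 1–3.

Take a member of the small family that approximates the arrays $(\langle z_x,z_y\rangle)$ and $(\nu_x)$ on the types of both graphs. It defines an approximation to the cost $\|z_x-z_{x'}\|^2$. Choose an optimal coupling $\varpi$ for that cost at a vertex of the transportation polytope, so that $\varpi$ has at most $2K$ atoms. Deleting the atoms lighter than $\eta^2/K$ removes mass at most $2\eta^2$. Apply Lemma A.2 to the remainder, with $r=t$, once in $I\times I'$ and once in $J\times J'$.

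Except with probability $K^Ce^{-ct\eta^2}$, the selected lists have the following properties.

- Their averages of the approximating arrays are within $o(1)$ of the $\varpi$-means.
- Their average of $\mathbf B_{xy}\mathbf B'_{x'y'}$ is within $o(1)$ of its mean under $\varpi\otimes\varpi$. For this, average first over one list for each fixed $(y,y')$, and then over the other.
- The lists $(v_l)$ and $(u_k')$ are faithful, on the event $\hat\Gamma=\Gamma+o(\eta)$. This uses the marginals of $\varpi$, and Hoeffding's inequality for the edges.

Since $L=o(t\eta^2)$, these properties hold with high probability for all members of the family together.

Now let an alignment pass steps 1–3, and take the lists built for its approximating member. By Lemma A.6, the true cost of $\varpi$ is at most $\varepsilon_1/3+o(1)$. By Lemma A.4, in each graph,
$$
\sum_x\pi_x\|z_x\|^2=\|\mathbf B\|^2+O(\eta),\qquad \sum_x\pi_xe_x=O(\eta). \tag{A.5}
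$$
Lemma A.1 lets us pass between observed and ideal marks in the list averages. So (A.2) gives the first inequality in (3.1). With $E=(\|\mathbf B\|^2+\|\mathbf B'\|^2)/2$, we also obtain
$$
\operatorname{avg}_l\langle z_{v_l},z_{v_l'}\rangle\ge E-\frac{\varepsilon_1}6-o(1),\qquad
\operatorname{avg}_{k,l}\mathbf A_{u_kv_l}\mathbf A'_{u_k'v_l'}\le E-\frac{\delta_2(F,F')^2}2+o(1).
$$
As $\delta_2(F,F')\ge\varepsilon$, the second inequality in (3.1) follows. The alignment fails step 4. ∎

*Proof of Corollary 3.3.* Assume $m\le K$ by discarding vertices. For part 1, simulate a graph on $K$ vertices from $F$ and apply Theorem 3.1. Part 2 is Lemma A.4(c), which involves only one graph. ∎

### A.2 Proof of Theorem 3.2

Here $n$ and $m$ are again the original sizes. Enlarging them slowly if necessary, we may assume $m\to\infty$. Let $\bar n=\min(n,K)$, and let $\pi=\pi'$ be uniform on $K$ types.

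**The models.** Form $\lfloor K/4\rfloor$ disjoint *light pairs* of types. From the other types form $h=\lfloor K/(2g)\rfloor\asymp\bar n$ *heavy classes* of $g=\lceil K/(4\bar n)\rceil$ types each. Every type outside the heavy classes is a class by itself. Toss a fair coin for each unordered pair of classes, including equal classes, and let these bits define $\mathbf B$.

Under the null, put $\mathbf B'=\mathbf B$. Under the alternative, obtain $\mathbf B'$ by giving the second type of each light pair the class of the first.

Under the alternative, the entries of $\mathbf B$ between distinct second types are $(1+o(1))K^2/32$ fair bits, independent of $\mathbf B'$. By Hoeffding's inequality, with high probability, all pairs of permutations $\sigma,\sigma'$ satisfy
$$
K^{-2}\sum_{x,y}\big(\mathbf B_{xy}-\mathbf B'_{\sigma(x)\sigma'(y)}\big)^2\ge\frac1{64}-o(1).
$$
Every coupling of $\pi$ and $\pi'$ is a mixture of permutations, so $\delta_2(F,F')\ge1/9$ with high probability. It remains to show that the two laws of the data, averaged over the coins, are close in total variation.

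**Reduction to counts.** We may give the tester Poisson numbers of vertices, with means $2n$ and $2m$. For $(i,j)\ne(0,0)$, let $c_{ij}$ count the classes with $i$ vertices in the first graph and $j$ in the second. Given $(c_{ij})$, the graphs have the same law under both hypotheses.

A light pair containing at most one vertex of the second graph contributes to $(c_{ij})$ in the same way under both hypotheses. The expected number of other light pairs is $O(m^2/K)$. This proves the theorem when $n\ge K$.

Suppose that $n<K$. We can couple the contributions of the nonheavy classes so that their difference $(\Delta_{ij})$ satisfies
$$
\mathbb E|\Delta_{ij}|\le\frac{C^{1+i+j}}{i!\,j!}\,K\Big(\frac mK\Big)^{\max(j,2)} .
$$
The heavy classes add an independent multinomial vector with $h\asymp n$ trials and cell probabilities
$$
p_{00}\ge c,\qquad p_{ij}\ge\frac{c^{1+i+j}}{i!\,j!}\Big(\frac mn\Big)^j .
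$$
Condition on all its cells except $(0,0)$ and $(i,j)$. The $(i,j)$ count is then binomial. Shifting a binomial by one changes its law by its largest point probability. So a unit shift of $c_{ij}$ costs at most $C/\sqrt{hp_{ij}}$ in total variation.

By the triangle inequality, the distance between the two laws is at most
$$
\sum_{i,j}\frac{C^{1+i+j}}{\sqrt{i!\,j!}}\,\frac K{\sqrt n}\Big(\frac mK\Big)^{\max(j,2)}\Big(\frac nm\Big)^{j/2}\le\frac{Cm\sqrt n}K=o(1).\qquad∎
$$

### A.3 Proof of the Coupling Lemma (Lemma A.6)

Treat the types of the two graphs as distinct, and let $\mu=\pi+\pi'$. Call a type *bad* if it lies in an exceptional set of the alignment, and *good* otherwise. Good types have $e_x\ge\eta$. By (A.5) and Markov's inequality, all but $o(1)$ of the mass is good and has $e_x\le\sqrt\eta$.

**Step 1: choosing a scale.** Let $\mathcal N_j(x)=\{y:\|z_x-z_y\|\le1/\beta_j\}$. Since $g_j\le2g_{j-1}$, both terms of
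$$
\Lambda_j(x)=\log\frac{2b_{j-1}(\ell_x)}{b_j(\ell_x)}+\log\frac{\mu(\mathcal N_{j-1}(x))}{\mu(\mathcal N_{j+2}(x))}
$$
are nonnegative. Telescoping gives $\sum_{j=1}^q\Lambda_j(x)\le5\log K$. Hence for some $j$, fixed from now on, we have $\Lambda_j(x)\le(\gamma/8)\log K$ outside a set of mass $80/(q\gamma)$.

Let $b_j^{\rm bad}$ be the contribution of references of bad type to $b_j$. By Lemma A.5(a), there are at most $CMK/m$ such references. Step 2 of the algorithm and Lemma A.5(a) then give
$$
\sum_x\mu_x\frac{b_j^{\rm bad}(\ell_x)}{b_{j-1}(\ell_x)}\le\frac{CMK}m\cdot\frac Mm=o(K^{-\gamma/8}).
$$
Here and below we replace a fresh mark by its ideal mark. By Hoeffding's inequality, this changes $g_j$ and $b_{j-1}$ by factors $1+o(1)$, except with probability $K^{-10}$.

After removing a further mass $o(1)$, we therefore have $b_j^{\rm bad}(\ell_x)\le b_j(\ell_x)/2$. For good $x,y$ with $y\notin\mathcal N_{j-1}(x)$, equation (A.2) gives $g_j(\ell_x,\ell_y)\le e^{-\beta_{j-1}}$. Applying Lemma A.5(a) to the good references yields
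$$
b_j(\ell_x)\le C\big(M+n\,\mu(\mathcal N_{j-1}(x))\big)\le CK^{1+\gamma/8}\mu(\mathcal N_{j+2}(x)). \tag{A.6}
$$
Call $x$ *regular* if it is good, has $e_x\le\sqrt\eta$, and satisfies (A.6). The other types have mass at most $80/(q\gamma)+o(1)$.

**Step 2: a feature map.** Let $G$ be Gaussian with $\langle G,z\rangle\sim N(0,\|z\|^2)$. Let $\omega=\{(G_i,t_i)\}$ be a Poisson process whose intensity is the law of $G$ times Lebesgue measure on $\mathbb R$, multiplied by $\beta_{j+1}/\mathbb E|N(0,1)|$. For good $x$, define
$$
h_x=\big(1\{\langle G_i,z_x\rangle+\sqrt{e_x}\,\zeta_i>t_i\}\big)_i ,
$$
where the $\zeta_i$ are independent standard normals. For any type, let $h_x^0$ be the same sequence without the noise term. Given $\omega$, the sequence $h_x$ almost surely differs from $h_x^0$ in finitely many places, so it takes countably many values.

With independent noise, $h_x$ and $h_y$ differ in a Poisson number of places. By (A.2), its mean is $\beta_{j+1}\sqrt{D(\ell_x,\ell_y)}$. This includes the case $x=y$. Set
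$$
\phi_x(\omega,h,u)=\mathbb P(h_x=h\mid\omega)\,e^{-ub_j(\ell_x)} .
$$
Use the law of $\omega$, counting measure in $h$, and Lebesgue measure on $u>0$. In the resulting $L^2$ space,
$$
\langle\phi_x,\phi_y\rangle=k_j(\ell_x,\ell_y).
$$

**Step 3: the feature means are close.** Let $\Phi=\sum\pi_x\phi_x$ and $\Phi'=\sum\pi_x'\phi_x$, with both sums over good types. Let $\Delta=\|\Phi-\Phi'\|^2$. Lemma A.5(b) and (d) give $\|\Phi\|^2\le C/n$, and so $\|\Phi'\|^2\le C/n+2\Delta$.

Bad types contribute nonnegatively to the two within-graph means $\bar\Sigma$. By Lemma A.5(b), their contribution to each cross mean is at most
$$
Cm^2\Big(\frac{MK}{n^2}\cdot\frac1m+\frac{MK}{m^2}\cdot\frac1n\Big)\le\frac{CMK}n .
$$
Lemma A.5(c) and (d), together with (A.1), now yield
$$
T_j\ge(1-C\xi)m^2\Delta-Cm\sqrt{M\Delta}-o(\theta)\ge\tfrac12m^2\Delta-o(\theta).
$$
Since $T_j\le\theta$, we conclude that $\Delta\le3K^{-1-\gamma/4}$.

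**Step 4: a witness.** The values $h_x^0$ partition the types into cells. Call a cell $\mathcal C$ *regular* if its diameter is at most $10\log K/\beta_{j+1}$ and it contains $\mathcal N_{j+2}(x_{\mathcal C})$ for some regular type $x_{\mathcal C}$. Fix such a type, and put $b_{\mathcal C}=b_j(\ell_{x_{\mathcal C}})$.

A regular type $x$ lies in a regular cell with probability $1-o(1)$. Indeed, the diameter bound holds by a union bound over pairs of types. Also, the Gaussian maximal inequality bounds the expected number of hyperplanes cutting $\mathcal N_{j+2}(x)$ by $C\beta_{j+1}\sqrt{\log K}/\beta_{j+2}=o(1)$.

Let $\varphi$ be a 1-Lipschitz function of $z$ with $|\varphi|\le1$. When $h$ labels a regular cell $\mathcal C$, define
$$
\psi(\omega,h,u)=2\varphi(z_{x_{\mathcal C}})\,b_{\mathcal C}\,e^{-ub_{\mathcal C}},
$$
and otherwise put $\psi=0$. The cells are disjoint, so (A.6) gives
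$$
\|\psi\|^2\le2\,\mathbb E\sum_{\mathcal C}b_{\mathcal C}\le CK^{1+\gamma/8}.
$$
For good $x$,
$$
\langle\psi,\phi_x\rangle=\mathbb E\sum_{\mathcal C}1\{h_x\text{ labels }\mathcal C\}\,\varphi(z_{x_{\mathcal C}})\,\frac{2b_{\mathcal C}}{b_{\mathcal C}+b_j(\ell_x)},
$$
which is at most 2 in absolute value.

For regular $x$, we have $\mathbb P(h_x\ne h_x^0)\le\beta_{j+1}\eta^{1/4}=o(1)$. If $x$ lies in a regular cell $\mathcal C$, then for every mark $\ell$,
$$
|D(\ell_x,\ell)-D(\ell_{x_{\mathcal C}},\ell)|\le4\|z_x-z_{x_{\mathcal C}}\|+\sqrt\eta=o(1/\beta_j).
$$
Hence $b_j(\ell_x)=(1+o(1))b_{\mathcal C}$. It follows that $\langle\psi,\phi_x\rangle=\varphi(z_x)+o(1)$ for regular $x$.

Consequently, uniformly in $\varphi$,
$$
\Big|\sum_x\pi_x\varphi(z_x)-\sum_x\pi_x'\varphi(z_x)\Big|\le\|\psi\|\sqrt\Delta+\frac{240}{q\gamma}+o(1)\le\frac{\varepsilon_1}3 .
$$
All distances $\|z_x-z_{x'}\|$ are at most one, so Kantorovich–Rubinstein duality gives the coupling. ∎

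### A.4 Proofs of Auxiliary Lemmas

*Proof of Lemma A.1.* Condition on all types. Fix a list of $a\ge M$ pairs $(a_i,b_i)$, and fix $M$ pairs $(u_k,v_k)$. The $aM$ products are independent. So all $M$ averages deviate with probability at most $(2e^{-2a\eta^2})^M$. There are at most $K^{C(a+M)}$ choices, and $M\eta^2\gg\log K$. Take a union bound and sum over $a$. ∎

*Proof of Lemma A.2.* Except with probability $Ce^{-c\min(N,N')}$, the samples contain Poisson subsamples with means $N/2$ and $N'/2$. By Poisson splitting, allocate their vertices among the atoms of $w$. An atom of mass $w_i\le2/K$ then receives a vertex from each sample with probability at least $cNN'w_i^2\ge2rw_i$. These events are independent across atoms. Thin them so that each atom supplies one pair with probability exactly $2rw_i$. Apply Bernstein's inequality to the length of the list and to its sum of $f$. ∎

*Proof of Lemma A.3.* Condition on the $N$ unordered pairs of corresponding sample points. Then $Z_f-\tilde Z_f$ is a sum with independent random signs. Regard $f$ as a vector on the $2N$ points, and let $f^{(i)}$ be its approximation at $\zeta=2^{-i}$, for $0\le i\le\lceil\log_2K\rceil$. Put $f^{(-1)}=0$.

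There are at most $e^{2L4^i}$ increments $f^{(i)}-f^{(i-1)}$. By Hoeffding's inequality, except with probability $e^{-L}$, the signed sum of each is at most $C2^i\sqrt L$ times its Euclidean norm. That norm is at most $C2^{-i}\sqrt{\|f\|_1}$. The final remainder contributes at most $C\|f\|_1/K\le C\sqrt{\|f\|_1}$. Summing over $i$ gives
$$
|Z_f-\tilde Z_f|\le C\log K\sqrt{L\,(Z_f+\tilde Z_f)} .
$$
The first claim follows from (A.1).

For the second, choose a violating $f$, if there is one, using the first sample alone. The second sample is independent of this choice, and $\operatorname{Var}\tilde Z_f\le C\,\mathbb EZ_f$. By Chebyshev's inequality, $|\tilde Z_f^{1/2}-(\mathbb EZ_f)^{1/2}|\le\sqrt M/2$ with conditional probability $1-O(1/M)$. In that case the first claim is violated too. ∎

*Proof of Lemma A.4.* By Hoeffding's inequality, $\hat\Gamma_{uv}=\Gamma(u,v)+o(\eta)$ for all distinct $u,v\in V$.

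Next, fix a set of types of probability at least $CMK/N^2$. In a Poisson subsample of $V$, each type occurs at least twice with probability at least $c(N/K)^2$, independently across types. So $V$ contains $M$ disjoint twin pairs with types in that set, except with probability $Ce^{-cM}$. This holds simultaneously over any small family of sets.

(a) Approximate $\Gamma_Y$ within $\eta$ by a member $\tilde\Gamma$ of a small family. Let $H$ be the graph on types, with loops, whose edges are the pairs at which $|\tilde\Gamma-\Gamma|>4\eta$. Outside $H$ we have $|\Gamma_Y-\Gamma|\le5\eta$.

If $Y$ is faithful, every pair in $V$ whose types form an edge of $H$ has edge noise exceeding $\eta$. By Lemma A.1, there are fewer than $M$ disjoint such pairs. Hence the loops of $H$ form an exceptional set.

For the second assertion, let $Z$ be the largest number of disjoint $H$-edges in a sample of $m$ types. One observation changes $Z$ by at most one, and $2b$ observations certify $Z\ge b$. Talagrand's inequality (Alon and Spencer, 2016, Theorem 7.7.1) gives
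$$
\mathbb P\big(Z\le b-u\sqrt{2b}\big)\,\mathbb P(Z\ge b)\le e^{-u^2/4}.
$$
In particular, $\mathbb P(Z\le M)\,\mathbb P(Z\ge2M)\le e^{-M/16}$.

Cover the pairs in $I\times I'$ and $J\times J'$ by $O(n/m)$ sets of at most $m$ vertices. Under $H_0$, each set is an i.i.d. sample from the same law as $V$, independent of $V$. By a union bound over $H$, each set has fewer than $2M$ disjoint $H$-edges whenever $V$ has fewer than $M$. This proves (a).

(b) Approximate $(\nu_x)$ within $\eta$ by $(\tilde\nu_x)$ from a small family. Consider the types with $\tilde\nu_x<\Gamma(x,x)-4\eta$. If $\tau$ is dominating, then in each twin pair of such a type, one vertex has $|\nu_v-\nu_x|>\eta$. By Lemma A.1, this set of types is exceptional.

(c) The small family, Hoeffding's inequality and Lemma A.1 give
$$
\Big|\operatorname{avg}_{v\in V}\nu_v-\sum_x\pi_x\nu_x\Big|\le5\eta
$$
for all $\tau$. With (b), this shows $\hat E\ge\|\mathbf B\|^2-11\eta$.

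The twin list has $\nu_v=\Gamma(v,v)+o(\eta)$ for all $v\in V$. It is dominating because $\Gamma$ is positive semidefinite, and its value is $\|\mathbf B\|^2+o(\eta)$. The three assertions follow. ∎

*Proof of Lemma A.5.* (a) On any $O(K)$ vertices, the array of values $D(\ell_u,\ell_v)$ is built from averages over the three lists. By Maurey's argument, as the alignment varies, this array has a $\zeta$-net in supremum norm of size $\exp(C\zeta^{-2}\log^2K)$. The same holds with an additional arbitrary mark $\ell=(z,\nu)$: round $\nu$ to a grid, and round the sampled coordinates of $z$ at random to $\{0,1\}$.

The logarithms of $g_j$, $b_j$ and $k_j$ are $C\eta^{-1}$-Lipschitz in this array. So the classes in (a) are simple, conditionally on the references in the case involving $b_{j-1}$. Apply Lemma A.3.

(b) We have $k_j(\ell,\tilde\ell)\le2g_j(\ell,\tilde\ell)/b_j(\ell)$. Apply (a) to $R$ and $R'$.

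(c) Write $\Sigma=\Sigma_j(P,Q)$, and let $\tilde P,\tilde Q$ be fresh copies of $P,Q$. The argument for (b) also shows that, with high probability, the sum of $k_j(\ell,\ell_v)$ over $Q$ or over $\tilde P$ is at most $C$, for all alignments and marks.

Conditionally on $Q$ and the references, the functions $u\mapsto\sum_{v\in Q}k_j(\ell_u,\ell_v)$ therefore form a simple class. By Lemma A.3, replacing $P$ by $\tilde P$ changes $\Sigma^{1/2}$ by at most $\sqrt M/4$. The same holds when we next replace $Q$ by $\tilde Q$.

For a fixed alignment, (b) and $k_j\le1$ give $\operatorname{Var}_*\Sigma_j(\tilde P,\tilde Q)\le C\bar\Sigma$. Conclude as in the last paragraph of the proof of Lemma A.3.

(d) The array in (A.3), evaluated at $\ell_u,\ell_v$, is unbiased for its value at $\ell_x,\ell_y$. By Hoeffding's inequality, its error is $O(\sqrt{\log K/s})=o(\eta)$ in every entry, except with probability $K^{-10}$. Expand $k_j$ to second order. The linear term has mean zero, and (A.3) bounds the remainder by $C\xi\,k_j(\ell_x,\ell_y)$. The exceptional event contributes $O(K^{-5})$. ∎
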